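# Multi-Class Kernel Learning: The Computational Price of the Fast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-rate bounds for multi-class classification suggest training classifiers that share one learned kernel and have small $\ell_{2,p}$-norm over the classes. We determine the exponent of the smallest norm that can be reached in polynomial time. Let $1\le p\le2$, let the base kernels be bounded by 1, and suppose that some classifier of norm at most $B$ has margin 1 on all $n$ examples. We give a polynomial-time algorithm that attains margin 1 with norm $O(B^{1/p+1/2})$, for any number of classes and kernels. For every $\delta>0$, we prove that it is NP-hard to reach norm $B^{1/p+1/2-\delta}$, even if a $B^{-\delta}$ fraction of the examples may miss the margin. For $p$ near 1, the term $B^2/n$ of the fast rate thus becomes essentially $B^3/n$. The lower bound concerns training in this class and guarantees stated in this norm. It does not concern the test error of arbitrary predictors.

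## 1. Introduction

Classification problems with many classes call for guarantees that depend mildly on the number $K$ of classes. One way to obtain them is to constrain the $\ell_{2,p}$-norm of the class weight vectors, with $p$ close to 1 (Lei et al., 2015).

The paper *Multi-Class Kernel Learning: Fast Rate and Algorithms*, cited below as MCKL, states a fast-rate bound for this constraint. Rescaled to norm $B$, its complexity term is $B^2/n$ up to logarithms, provided that
$$p\le p_K:=\frac{2\log K}{2\log K-1}.$$
MCKL therefore proposes Conv-MKL, which keeps this range of $p$ and learns a combination of $M$ kernels, each normalized by the tail sum of its eigenvalues. The resulting class is described as convex. Its constraint on the kernel weights is convex, but for $p<2$ the class itself is not. This leaves open how much of the guarantee an efficient algorithm can deliver.

In this paper, we answer that question up to an arbitrarily small loss in the exponent. For kernels bounded by 1, the contributions are:

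1. **A lower bound.** When norm $B$ suffices for margin 1, it is NP-hard to reach norm $B^{1/p+1/2-\delta}$ with margin 1 on all but a $B^{-\delta}$ fraction of the sample (Theorem 2).
2. **A matching algorithm.** `Trunc-MKL` solves one convex program and deletes some blocks of the solution. It returns norm at most $4B^{1/p+1/2}$. Its squared hinge loss is at most four times the best loss at norm $B$, plus $1/(4n)$ (Theorem 3).
3. **The attainable rate.** On samples where norm $B$ gives margin 1, the smallest value of training loss plus squared norm over $n$ that can be guaranteed in polynomial time is $\min\{1,B^{1+2/p}/n\}$, up to a factor $B^\delta$, unless P = NP (Corollary 1).

## 2. Related Work

### 2.1. Multi-Class Classification Bounds

Lei et al. (2015) introduced the $\ell_{2,p}$-norm multi-class SVM and obtained a logarithmic dependence on $K$ for $p$ near 1. Lei et al. (2019) extended this dependence to all $p\le2$. For a fixed kernel, training is convex. The difficulty studied here arises when the kernel is learned as well.

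### 2.2. Hardness of Sparse Solutions

**Known results.** Minimizing an $\ell_r$ quasi-norm with $r<1$ under linear constraints is strongly NP-hard (Ge et al., 2011). Sparse solutions of linear systems in $N$ variables are hard to approximate within $2^{\log^{1-\delta}N}$, unless NP has quasi-polynomial algorithms (Amaldi & Kann, 1998; Foster et al., 2015). A recent preprint obtains near-linear hardness factors for the minimum distance of linear codes (arXiv:2612.12869).

**Borrowed tools.** We use the lossless expanders of Guruswami et al. (2009) and their connection with list recovery. Writing a dynamic program as a flow is classical (Martin et al., 1990), as is amplifying a gap by self-composition (Arora et al., 1997). Our use of two seeds in turn resembles alternating extraction (Dziembowski & Pietrzak, 2007). Hashed prefixes of a witness also appear, for a different problem, in arXiv:2612.34664.

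### 2.3. Multi-Class Kernel Learning Algorithms

Zien and Ong (2007) and Orabona and Luo (2011) group the weights by kernel, which gives convex problems. Tail-sum normalization is due to Cortes et al. (2013). Li et al. (2014) study a multi-task objective with a shared kernel that is analogous to ours. They note that it is non-convex and apply block coordinate descent. We know of no published approximation threshold for the class of Conv-MKL.

## 3. Notations and Preliminaries

The input is a sample $(\mathbf x_i,y_i)_{i\le n}$ with labels in $[K]$, together with the Gram matrices of kernels $\kappa_1,\dots,\kappa_M$. These have feature maps $\phi_m$. Conv-MKL divides each kernel by its *tail sum*, the sum of all but the $\zeta$ largest eigenvalues of its Gram matrix. We regard this as done, and rescale all kernels by one common constant so that $\kappa_m(\mathbf x,\mathbf x)\le1$.

A hypothesis is a pair $h=(\mathbf w,\boldsymbol\mu)$ with $\boldsymbol\mu\succeq0$ and $\|\boldsymbol\mu\|_1\le1$. Its scores and margin are
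$$h_j(\mathbf x)=\sum_m\langle\mathbf w_{jm},\phi_m(\mathbf x)\rangle,\qquad \rho_h(\mathbf x,y)=h_y(\mathbf x)-\max_{j\ne y}h_j(\mathbf x).$$
An example with $\rho_h<1$ is a *margin error*. We write $\hat L(h)$ for the sample average of $(1-\rho_h)_+^2$.

**Definition 1 (Shared-kernel norm).** *For $1\le p\le 2$, and with $0/0=0$, let*
$$\|\mathbf w_j\|_{\boldsymbol\mu}^2=\sum_m\frac{\|\mathbf w_{jm}\|^2}{\mu_m},\qquad \Omega_p(h)=\Big(\sum_j\|\mathbf w_j\|_{\boldsymbol\mu}^p\Big)^{1/p}.$$

This is the $\ell_{2,p}$-norm in the feature space of $\sum_m\mu_m\kappa_m$. Thus $\{\Omega_p\le1\}$ is the class $\mathcal H_2$ of MCKL, with the norm taken over classes as in its Equation (1) and its generalization bound. The updates in Algorithm 2 of MCKL group the weights by kernel instead. That is a different problem, to which our lower bound does not apply.

To see the non-convexity, take $K=M=2$. A single unit block $\mathbf w_{11}$ has norm 1 for the best $\boldsymbol\mu$, and so does a single unit block $\mathbf w_{22}$. Their midpoint has norm at least $2^{1/p-1/2}$ for every $\boldsymbol\mu$.

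Besides the NP-hardness of 3-SAT, the lower bound uses one external result. It is the expander of Guruswami et al. (2009), in the linear form due to Cheraghchi.

**Lemma 1** (Cheraghchi & Indyk, 2015, Theorem 12 and Lemma 8)**.** *Fix $\alpha>0$. Given $T$, a power of two $2\le L\le2^T$, and $\epsilon\in(0,1)$, there are polynomial-time computable linear maps $E_1,\dots,E_Q$ from $\mathbb F_2^T$ to an $\mathbb F_2$-vector space $\Sigma$ such that $Q=O((T^2/\epsilon)^{1+1/\alpha})$, $|\Sigma|\le QL^{1+\alpha}$, and*
$$\frac1Q\sum_{s=1}^Q|E_s(U)|\ge(1-\epsilon)|U|\quad\text{for all }U\subseteq\mathbb F_2^T\text{ with }|U|\le L.\tag{1}$$

## 4. A Sharp Lower Bound

We first turn a formula into a linear system that either has a sparse solution or has only widely spread solutions. We then turn that system into a multi-class sample.

### 4.1. Sparse and Spread Solutions

**Theorem 1.** *Fix $\beta\in(0,1)$. From a 3-CNF formula $\varphi$ one can compute in polynomial time an integer $N$, larger than any prescribed constant, and a system of homogeneous linear inequalities with coefficients in $\{-1,0,1\}$. The system has at most $3N^2$ inequalities and at most $3N^2$ variables, among them one input $\tau$ and $N$ outputs. Moreover:*

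1. *If $\varphi$ is satisfiable, there is a $0/1$ solution with $\tau=1$ and at most $N^\beta$ nonzero outputs.*
2. *If $\varphi$ is unsatisfiable, $\tau>0$, and every inequality holds up to an additive error $\tau N^{-5}$, then at least $N^{1-\beta}$ outputs are at least $\tau/N$.*

*Proof.* **Parameters.** By adding variables, assume that $\varphi$ has $T$ variables and at most $T$ clauses, with $T$ large. Apply Lemma 1 with $\alpha=\beta/2$ and $\epsilon=1/(4T^2)$, and repeat every map $8T$ times. Then $8T\le Q\le T^c$, where $c$ depends only on $\beta$.

Put $N=2TQ|\Sigma|$. By (1), $|\Sigma|\ge L/2$, so
$$L\le N\le2T^{2c+1}L^{1+\beta/2}.$$
Take $L$ to be the least power of two above $T^{c'}$, for a large enough constant $c'$. Then $N\le L^{1+\beta}$, and
$$TQ\le N^\beta,\qquad N^{1-\beta}\le L^{1-\beta^2}\le\epsilon L.\tag{2}$$

**The system.** For an assignment $a\in\mathbb F_2^T$, let $a_{<i}$ be $a$ with coordinates $i,\dots,T$ set to zero. A *context* is a triple $\omega=(s_0,s_1,C)$ consisting of two seeds in $[Q]$ and a clause. Write $s(i)=s_{i\bmod2}$.

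Each context has a directed multigraph with layers $0,\dots,T$. In layer $i$, the assignment $a$ is at the vertex
$$\big(E_{s_0}a_{<i+1},\ E_{s_1}a_{<i+1},\ \text{whether one of }a_1,\dots,a_i\text{ satisfies }C\big).$$
By linearity, this vertex is determined by the previous vertex and the bit $a_i$. Give the edge between them the *tag* $(E_{s(i)}a_{<i},a_i)$.

Keep only the vertices and edges on paths from the source to a last-layer vertex at which $C$ is satisfied. Full paths then correspond exactly to the assignments that satisfy $C$. There are at most $TQ^2\cdot4T|\Sigma|^2=N^2$ edges over all contexts.

The variables are $\tau$, a flow $f_e$ for each edge, and the outputs $\pi_{i,s}(z,b)$ for $i\in[T]$, $s\in[Q]$, $z\in\Sigma$, $b\in\{0,1\}$. The inequalities are:

- (a) $f_e\ge0$ for every edge.
- (b) In each graph, the outflow of the source is at least $\tau$. At each vertex of layers $1,\dots,T-1$, outflow is at least inflow.
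- (c) For all $\omega,i,z,b$, the output $\pi_{i,s(i)}(z,b)$ is at least the flow entering layer $i$ of the graph of $\omega$ on edges tagged $(z,b)$.
- (d) $\sum_{z,b}\pi_{i,s}(z,b)\le\tau$ for all $i,s$.

There are at most $N^2$, $N^2/2$, $N^2/2$ and $N$ of these, respectively.

**Part 1.** Let $a$ satisfy $\varphi$. Send one unit of flow along its path in every graph, set $\pi_{i,s}(E_sa_{<i},a_i)=1$, and set the other outputs to zero. This solves the system with $\tau=1$ and $TQ\le N^\beta$ nonzero outputs.

**Part 2.** Scale so that $\tau=1$. Suppose that fewer than $N^{1-\beta}$ outputs are at least $1/N$.

We first remove the errors. For every edge, add $N^{-5}$ units of flow along a path that starts with this edge and ends in the last layer. Also add $2N^{-3}$ to every output. Now (a)–(c) hold exactly, and the sums in (d) are at most $1+N^{-5}+2N^{-2}\le1+\epsilon$.

For the modified outputs, define
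$$Z_{i,s}=\{z:\pi_{i,s}(z,b)\ge2/N\text{ for some }b\}.$$
Our supposition and (2) give
$$|Z_{i,s}|<\epsilon L,\qquad\sum_{z\notin Z_{i,s}}\sum_b\pi_{i,s}(z,b)\le\frac{4|\Sigma|}{N}=\frac2{TQ}\le\epsilon.\tag{3}$$

Draw a uniform context $\omega$. Walk from the source of its graph, choosing each outgoing edge with probability proportional to its flow. By (b) and induction on the layers, the walk reaches the last layer and, given $\omega$, uses each edge $e$ with probability at most $f_e$. It therefore spells a random assignment $A$ that satisfies $C$. By (c),
$$\Pr\big[E_{s(i)}A_{<i}=z,\ A_i=b\mid\omega\big]\le\pi_{i,s(i)}(z,b).\tag{4}$$

We now build decoders $D_{i,s}:\Sigma\to\mathbb F_2^T$ by induction on $i$. Let $G_i$ be the event
$$D_{i,s(i)}(E_{s(i)}A_{<i})=A_{<i}.$$
Start with $D_{1,s}=0$, so that $\Pr[G_1]=1$.

Given the maps $D_{i,s}$, let $\nu_i$ be the image of the measure $\pi_{i,s}(z,b)/Q$ under the map $(s,z,b)\mapsto D_{i,s}(z)+be_i$, where $e_i$ is the $i$-th unit vector. Its mass is at most $1+\epsilon$. On $G_i$, this map sends the seed $s(i)$ and the $i$-th tag to $A_{<i+1}$. The seed $s(i)$ is uniform and independent of $(s(i+1),C)$, so (4) gives
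$$\Pr\big[G_i,\ A_{<i+1}=a\mid s(i+1),C\big]\le\nu_i(a)\quad\text{for every }a.\tag{5}$$
The right side depends on neither the next seed nor the clause.

For $i<T$, apply Lemma 2 of Appendix A to $\nu_i$ and the sets $Z_{i+1,s}$, and call the resulting maps $D_{i+1,s}$. By (3) and (4), the hash $E_{s(i+1)}A_{<i+1}$ lies outside $Z_{i+1,s(i+1)}$ with probability at most $\epsilon$. By (5) and Lemma 2, the probability that $G_i$ holds and the hash lies inside this set but is decoded wrongly is at most $2\epsilon(1+\epsilon)$. Hence $\Pr[G_i\setminus G_{i+1}]\le4\epsilon$, and
$$\Pr[G_T]\ge1-4(T-1)\epsilon.$$

On the other hand, $A$ always satisfies $C$, while every fixed assignment violates at least a $1/T$ fraction of the clauses. So (5) with $i=T$ gives
$$\Pr[G_T]\le\sum_a\nu_T(a)\Pr[a\text{ satisfies }C]\le1+\epsilon-1/T.$$
Together these imply $1/T\le(4T-3)\epsilon$, which contradicts $\epsilon=1/(4T^2)$. □

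### 4.2. A Lower Bound for Multi-Class Kernel Learning

**Theorem 2.** *Fix $\delta\in(0,1)$ and an integer $\zeta\ge1$. Suppose we are given a sample, kernels bounded by 1 whose tail sums are equal and positive, and an integer $B\ge\max\{K,M,n\}$ written in unary. It is NP-hard to distinguish the following cases.*

- **Yes:** *Some $h$ has no margin error and satisfies $\Omega_p(h)\le B$ for all $p\in[1,2]$.*
- **No:** *Every $h$ with at most $B^{-\delta}n$ margin errors satisfies $\Omega_p(h)>B^{1/p+1/2-\delta}$ for all $p\in[1,2]$.*

*Proof.* Fix an integer $d\ge62/\delta$ and apply Theorem 1 with $\beta=9/d$. We take $N$ large in terms of $d$ and $\zeta$, and set
$$\eta=N^{-d-4},\qquad B=N^{d+23}.$$

**A tree of systems.** Take the complete $N$-ary tree of depth $d$, with root $o$, and give each node $u$ a variable $\xi_u$. At each internal node place a copy of the system of Theorem 1. Its input is the variable of that node, its outputs are the variables of the children, and its other variables are new. Add the trivial inequality $0\ge0$ to each copy.

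Collect all variables in $\boldsymbol\xi\in\mathbb R^J$, where $J\le1+6N^{d+1}$. Let $\mathbf e_u$ be the coordinate vector of $\xi_u$.

**Comparisons.** The classes are $+$, $-$, and two classes $l^+,l^-$ for every leaf $l$. A *comparison* is a triple $(j,j',\boldsymbol\psi)$ of two classes and a vector in $\mathbb R^J$.

- An internal node has the comparison $(+,-,\mathbf c+\eta\mathbf e_o)$ for each inequality $\langle\mathbf c,\boldsymbol\xi\rangle\ge0$ of its copy.
- A leaf $l$ has the comparisons $(l^+,+,\boldsymbol\psi_l)$ and $(-,l^-,\boldsymbol\psi_l)$, where $\boldsymbol\psi_l=\mathbf e_l-\eta\mathbf e_o$.

**Examples.** For each ordered pair $(j,j')$ that occurs, add a *selector* coordinate with unit vector $\mathbf g_{jj'}$. A comparison $(j,j',\boldsymbol\psi)$ produces the two examples
$$(\mathbf g_{jj'}+\boldsymbol\psi,\ j),\qquad(\mathbf g_{jj'},\ j').\tag{6}$$
Repeat the examples of each node at depth $t$ exactly $N^{d-t}$ times. This gives $n_0\le2(d+1)(3N^2+1)N^d$ examples.

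**Kernels.** For $m\in[J]$, let $\phi_m(\mathbf x)=x_m/2$. Let $\phi_0(\mathbf x)$ be half the projection of $\mathbf x$ onto the selector coordinates. All these kernels are bounded by 1 on the examples, and $\kappa_0(\mathbf x,\mathbf x)=1/4$.

To equalize the tail sums, let $t_m\le n_0$ be the current trace of the $m$-th Gram matrix. Add $\zeta+1$ new points with label $+$, each repeated $n_0$ times. In every kernel, make their features orthogonal to each other and to all earlier features. Give $\zeta$ of them squared length 1, and the last one squared length $1-t_m/n_0$.

Every Gram matrix now has trace $(\zeta+1)n_0$, and its $\zeta$ largest eigenvalues equal $n_0$. So all tail sums equal $n_0$. The sample has size $n=(\zeta+2)n_0\le N^{d+3}$. Also $K=2N^d+2$ and $M=J+1$ are at most $B$, and the construction takes polynomial time.

On the examples (6), every hypothesis has the form $h_j(\mathbf x)=\langle\mathbf v_j,\mathbf x\rangle$. The vector $\mathbf v_j$ consists of the corresponding coordinates of $\mathbf w_j$, divided by 2.

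**Satisfiable case.** Set $\xi_o=1$. Use the solution of Theorem 1 in every copy whose input is 1, and zero in the other copies. At each depth, at most $N^{\beta d}=N^9$ nodes have value 1. So $\boldsymbol\xi$ is a $0/1$ vector with $k\le1+3dN^{11}\le N^{12}$ ones.

Let $R=2/\eta$. On $\mathbb R^J$, define
$$\mathbf v_\pm=\pm R\boldsymbol\xi,\qquad\mathbf v_{l^\pm}=\pm R\xi_l\mathbf e_l.$$
Every comparison satisfies $\langle\mathbf v_j-\mathbf v_{j'},\boldsymbol\psi\rangle\ge2$. Indeed, this value is at least $2R\eta$ at internal nodes and equals $R\eta$ at leaves.

For a pair $(j,j')$, let $H=1+2\max|\langle\mathbf v_i,\boldsymbol\psi\rangle|$, where the maximum is over all classes $i$ and all comparisons of this pair. Give the coordinate $\mathbf g_{jj'}$ the coefficient $H$ in class $j$, the coefficient $H+1$ in class $j'$, and zero in all other classes.

The second example in (6) then has margin 1. On the first example, class $j$ beats $j'$ by at least $2-1$. It beats every other class by at least 1, by the choice of $H$. The $\zeta+1$ added points receive margin 1 from an extra component of $\mathbf w_{+,0}$ of length at most $2\sqrt{\zeta+1}$.

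The values of $H$ are as follows:

- $H\le4Rk+1$ for the pair $(+,-)$;
- $H\le2R+1$ for the at most $2k$ pairs of leaves with $\xi_l=1$;
- $H=5$ for the at most $2N^d$ remaining pairs.

Hence $\sum_{j,m}\|\mathbf w_{jm}\|=O(Rk)$. Only $k+1$ kernels are used. Taking $\boldsymbol\mu$ uniform on them gives
$$\Omega_p(h)\le\Omega_1(h)\le\sqrt{k+1}\sum_{j,m}\|\mathbf w_{jm}\|=O(N^{d+22}),$$
which is at most $B$ for large $N$.

**Unsatisfiable case.** Let $h$ have at most $B^{-\delta}n$ margin errors. Since $B^\delta\ge N^{62}$, this is at most $N^{d-19}$.

Call a node *intact* if none of its examples is a margin error. Because of the repetitions, the number of nodes at depth $t$ that are not intact is at most
$$N^{t-19}\le\tfrac12N^{(1-2\beta)t}.\tag{7}$$
Adding the margin inequalities of the two examples (6) shows that every comparison of an intact node satisfies
$$\langle\mathbf v_j-\mathbf v_{j'},\boldsymbol\psi\rangle\ge2.\tag{8}$$

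Let $\boldsymbol\xi$ be the $\mathbb R^J$ part of $\mathbf v_+-\mathbf v_-$. The root is intact by (7), so its trivial inequality gives $\xi_o>0$. Call a node $u$ at depth $t$ *active* if $\xi_u\ge N^{-t}\xi_o$.

At an intact active internal node $u$, (8) shows that all inequalities of its copy hold up to the error $\eta\xi_o\le N^{-5}\xi_u$. By Theorem 1, $u$ has at least $N^{1-\beta}\ge2N^{1-2\beta}$ active children. By (7) and induction, at least $\frac12N^{(1-2\beta)t}$ nodes at depth $t$ are both intact and active. In particular, the set $\Lambda$ of intact active leaves satisfies
$$|\Lambda|\ge\tfrac12N^{d-18}.$$

For $l\in\Lambda$ we have $\langle\boldsymbol\xi,\boldsymbol\psi_l\rangle\ge0$. Adding the two inequalities (8) of this leaf yields
$$\langle\mathbf v_{l^+}-\mathbf v_{l^-},\boldsymbol\psi_l\rangle\ge4.$$
Let $\mu_l$ and $\mu_o$ be the weights of the kernels of the coordinates $\xi_l$ and $\xi_o$, and put $\mu'_l=\mu_l+\eta^2\mu_o$. We may assume that $\Omega_p(h)$ is finite. By Cauchy–Schwarz, one class $j\in\{l^+,l^-\}$ satisfies
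$$2\le|\langle\mathbf v_j,\boldsymbol\psi_l\rangle|\le\tfrac12\|\mathbf w_j\|_{\boldsymbol\mu}\sqrt{\mu'_l}.$$
Since $N^d\eta^2\le1$, we have $\sum_l\mu'_l\le1$. Convexity of $x\mapsto x^{-p/2}$ now gives
$$\Omega_p(h)\ge4\Big(\sum_{l\in\Lambda}(\mu'_l)^{-p/2}\Big)^{1/p}\ge4|\Lambda|^{1/p+1/2}\ge(BN^{-41})^{1/p+1/2}.$$
Finally, $41(1/p+1/2)<62$ and $N^{62}\le B^\delta$, so $\Omega_p(h)>B^{1/p+1/2-\delta}$. □

The instance does not depend on $p$, so $p$ may vary with $K$. On these instances $\log B\le2\log K$. For every $p\le p_K$ we therefore have $B^{1/p+1/2}\ge B^{3/2}/e$, and the exponent for Conv-MKL is $3/2$.

### 4.3. Comparison with Related Work

**Sparse solutions.** The inapproximability results in Section 2.2 count nonzero entries and measure the gap against the dimension. A gap measured against $B$ also requires control of the size of the entries, since a polynomial loss in precision changes the exponent. In our tree, $N^{d-O(1)}$ of the $N^d$ leaves have relative size at least $N^{-d}$. This remains true when an $N^{-O(1)}$ fraction of the sample is violated.

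**Sampling.** The usual way to round a convex relaxation is Maurey's sampling method (Pisier, 1981). Here it keeps about $B^2\log n$ kernels and leads to the exponent $2/p$, which is 2 at $p=1$. The next section uses the multi-class margin to reach the smaller exponent $1/p+1/2$.

## 5. Multi-Class Multiple Kernel Learning in Polynomial Time

### 5.1. Trunc-MKL

Consider the norm
$$\|\mathbf w\|_*=\sum_m\Big(\sum_j\|\mathbf w_{jm}\|^p\Big)^{1/p}.$$
Minimizing $\hat L$ subject to $\|\mathbf w\|_*\le B$ is a convex program. Each block can be projected onto the span of the sample features, so there are at most $nKM$ variables. The ellipsoid method reaches the accuracy required below in polynomial time.

> **Algorithm 1: Trunc-MKL**
>
> **Input:** the sample, the Gram matrices, $p$ and $B$.
>
> 1. Find $\bar{\mathbf w}$ that minimizes $\hat L$ over $\|\mathbf w\|_*\le B$ to accuracy $1/(16n)$. Let $B'=\|\bar{\mathbf w}\|_*$. If $B'=0$, return zero.
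> 2. Set $\mu_m=(\sum_j\|\bar{\mathbf w}_{jm}\|^p)^{1/p}/B'$, and discard the kernels with $\mu_m=0$.
> 3. Set $x_{jm}=\|\bar{\mathbf w}_{jm}\|/\mu_m$ and $c_j=\sum_m\mu_mx_{jm}^p$.
> 4. Set $\hat{\mathbf w}_{jm}=2\bar{\mathbf w}_{jm}$ if $x_{jm}^p\le4c_jx_{jm}$, and $\hat{\mathbf w}_{jm}=0$ otherwise.
>
> **Output:** $\hat h=(\hat{\mathbf w},\boldsymbol\mu)$.

**Theorem 3.** *For every sample with kernels bounded by 1, every $p\in[1,2]$ and every $B>0$,*
$$\Omega_p(\hat h)\le2B\min\{K,M,4B\}^{1/p-1/2}\le4B^{1/p+1/2}$$
*and*
$$\hat L(\hat h)\le4\inf_{\Omega_p(h)\le B}\hat L(h)+\frac1{4n}.$$

*Proof.* **Relaxation.** Take any $h=(\mathbf w,\boldsymbol\lambda)$ of finite norm, and put $z_{jm}=\|\mathbf w_{jm}\|/\lambda_m$. Since $\sum_m\lambda_m\le1$, two applications of Jensen's inequality give
$$\|\mathbf w\|_*=\sum_m\lambda_m\Big(\sum_jz_{jm}^p\Big)^{1/p}\le\Big(\sum_j\sum_m\lambda_mz_{jm}^p\Big)^{1/p}\le\Omega_p(h).$$
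So the scores $\bar h$ of $\bar{\mathbf w}$ satisfy $\hat L(\bar h)\le\inf_{\Omega_p(h)\le B}\hat L(h)+1/(16n)$. This settles the case $B'=0$.

**Loss.** A block deleted in step 4 has $c_j>0$ and $x_{jm}<x_{jm}^p/(4c_j)$. Hence, for every class $j$,
$$\sum_{m\text{ deleted}}\|\bar{\mathbf w}_{jm}\|=\sum_{m\text{ deleted}}\mu_mx_{jm}\le\frac14.$$
The kernels are bounded by 1, so deletion changes each score by at most $1/4$ and each margin by at most $1/2$. After doubling, $\rho_{\hat h}\ge2\rho_{\bar h}-1$. Thus $(1-\rho_{\hat h})_+\le2(1-\rho_{\bar h})_+$, which proves the bound on the loss.

**Norm.** By construction, $\sum_jx_{jm}^p=(B')^p$ for every $m$. Therefore $x_{jm}\le B$ and $\sum_jc_j\le B^p$. A retained block has $x_{jm}^p\le4Bc_j$, so
$$\tfrac14\|\hat{\mathbf w}_j\|_{\boldsymbol\mu}^2=\sum_{m\text{ retained}}\mu_mx_{jm}^p\,x_{jm}^{2-p}\le c_j(4Bc_j)^{2/p-1}.$$
Raising this to the power $p/2$ and summing over $j$ gives $\Omega_p(\hat h)\le2B(4B)^{1/p-1/2}$.

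Next, $\sum_jx_{jm}^2\le B^2$ gives $\Omega_2(\hat h)\le2B$. By Hölder's inequality, $\Omega_p(\hat h)\le2BK^{1/p-1/2}$.

Finally, subadditivity of $x\mapsto x^{p/2}$ gives
$$\Omega_p(\hat h)^p\le2^p\sum_m\mu_m^{p/2}\sum_jx_{jm}^p\le(2B)^pM^{1-p/2}.\qquad\square$$

Suppose that some hypothesis of norm at most $B$ has no margin error. Then every example has loss at most $1/4$ under $\hat h$, and hence margin at least $1/2$. Doubling once more gives a hypothesis with no margin error and norm at most $8B^{1/p+1/2}$, which matches Theorem 2. The hard instances have $K,M\le B$, so for $p<2$ the exponent $1/p-1/2$ cannot be lowered for any of the three terms in the minimum, unless P = NP.

### 5.2. The Rate Attainable by Algorithms

Rescaling the hypotheses by a factor $B$ multiplies the smoothness constant of the loss by $B^2$. Apart from constants and the factors in $K$ and $\log n$, the bound stated in MCKL therefore has the form
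$$F(h)=\hat L(h)+\frac{\Omega_p(h)^2}{n}.$$
The following result is about $F$ itself. Its proof does not use that bound.

**Corollary 1.** *Fix a rational $a\ge2$ and $\delta\in(0,1)$, and let $p\in[1,2]$, possibly depending on $K$. Consider inputs with kernels bounded by 1, $B\ge1$ and $B^a\le n\le2B^a$, on which some hypothesis of norm at most $B$ has no margin error. On these inputs $\inf F\le B^2/n$. Put*
$$\Phi=\min\{1,\ B^{1+2/p}/n\}.$$
*A polynomial-time algorithm always finds $h$ with $F(h)\le17\Phi$. Unless P = NP, no polynomial-time algorithm always finds $h$ with $F(h)\le B^{-\delta}\Phi$.*

*Proof.* Theorem 3 gives $F(\hat h)\le1/(4n)+16B^{1+2/p}/n$, and the zero hypothesis has $F=1$. Return the better of the two.

For the lower bound, apply Theorem 2 with $\delta/3$. Repeat all examples equally often so that $B^a\le n\le2B^a$. This preserves both cases of the theorem and keeps the tail sums equal.

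In the No case, apply the theorem to $h$ with its weights $\mathbf w$ doubled. Either more than a $B^{-\delta/3}$ fraction of the examples have $\rho_h<1/2$, or $\Omega_p(h)>\frac12B^{1/p+1/2-\delta/3}$. In both cases
$$F(h)\ge\tfrac14B^{-2\delta/3}\Phi,$$
which exceeds $2B^{-\delta}\Phi$ for large $B$. Running the supposed algorithm for its polynomial time bound and evaluating $F$ on its output would therefore decide 3-SAT. □

For $p\le p_K$, the attainable value is thus $\min\{1,B^3/n\}$ up to a factor $B^\delta$, although a hypothesis with value at most $B^2/n$ exists. At $n=B^3$, for example, the optimum is at most $1/B$, but reaching $B^{-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$.

Up to constants, the corollary also holds if $F$ uses any nonnegative, nonincreasing smooth loss that is positive at $1/2$ and vanishes at 1. The lower bound uses only monotonicity and the value at $1/2$. For the upper bound, such a loss is at most a constant times the squared hinge loss.

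## 6. Conclusion

Combining an $\ell_{2,p}$-norm over classes with a shared learned kernel gives a non-convex problem for $p<2$. For bounded kernels, polynomial time suffices to turn norm $B$ into $O(B^{1/p+1/2})$, and no smaller exponent is possible unless P = NP.

The lower bound allows a $B^{-\delta}$ fraction of margin errors, and we leave the case of a constant fraction open. It also does not restrict generalization bounds proved for a larger convex class, such as a ball of $\|\cdot\|_*$. Such a class is the natural place to seek an efficiently attainable guarantee of order $B^2/n$.

## References

Amaldi, E. and Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

Anonymous (MCKL). Multi-class kernel learning: Fast rate and algorithms. Manuscript.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54, 1997.

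Cheraghchi, M. and Indyk, P. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648, 2015.

Cortes, C., Kloft, M., and Mohri, M. Learning kernels using local Rademacher complexity. In *NIPS*, 2013.

Dziembowski, S. and Pietrzak, K. Intrusion-resilient secret sharing. In *FOCS*, 2007.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. In *COLT*, 2015.

Ge, D., Jiang, X., and Ye, Y. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129, 2011.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

*Hamming approximation for strict 3-SAT with vanishing advantage.* arXiv:2612.34664, 2026.

Lei, Y., Dogan, Ü., Binder, A., and Kloft, M. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. In *NIPS*, 2015.

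Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

Li, C., Georgiopoulos, M., and Anagnostopoulos, G. C. Pareto-path multi-task multiple kernel learning. arXiv:1404.3190, 2014.

Martin, R. K., Rardin, R. L., and Campbell, B. A. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

Orabona, F. and Luo, J. Ultra-fast optimization algorithm for sparse multi kernel learning. In *ICML*, 2011.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

*Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more.* arXiv:2612.12869, 2026.

Zien, A. and Ong, C. S. Multiclass multiple kernel learning. In *ICML*, 2007.

## Appendix A. Decoding from Short Lists

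**Lemma 2.** *Let $E_1,\dots,E_Q$ satisfy (1) with $\epsilon\le1/2$. Let $\nu$ be a finite measure on $\mathbb F_2^T$, and let $Z_s\subseteq\Sigma$ satisfy $|Z_s|<\epsilon L$ for every $s$. Then there are maps $D_s:\Sigma\to\mathbb F_2^T$ such that*
$$\frac1Q\sum_s\nu\{a:E_sa\in Z_s,\ D_s(E_sa)\ne a\}\le2\epsilon\,\nu(\mathbb F_2^T).$$

*Proof.* Let $U$ be the set of all $a$ such that $E_sa\in Z_s$ for at least $2\epsilon Q$ seeds $s$. If $U$ had a subset $U'$ of size $L$, then
$$\sum_s|E_s(U')|\le\sum_s|Z_s|+(1-2\epsilon)QL<(1-\epsilon)QL,$$
contrary to (1). So $|U|<L$.

Let $D_s(z)$ be an element of largest $\nu$-mass in $U\cap E_s^{-1}(z)$, or zero if this set is empty. Put $U_t=\{a\in U:\nu(a)>t\}$. Then
$$\nu\{a\in U:D_s(E_sa)=a\}=\int_0^\infty|E_s(U_t)|\,dt.$$
By (1), the average of this quantity over $s$ is at least $(1-\epsilon)\nu(U)$. Thus the elements of $U$ contribute at most $\epsilon\nu(U)$ to the average in the lemma. By the definition of $U$, the other elements contribute at most $2\epsilon\,\nu(\mathbb F_2^T\setminus U)$. □
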